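# A short proof of the converse negative imaginary theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Zhao and Lanzon showed that a stable real-rational controller $C$ stabilises, in positive feedback, every strictly proper real-rational negative imaginary (NI) plant if and only if $C$ is strictly NI and $C(0)<0$. An elementary proof is given for square systems of any dimension. Sufficiency follows from one inequality, which excludes closed-loop poles from the open right half plane, the imaginary axis and the origin at once. Necessity follows by testing $C$ against an explicit second-order plant and a first-order lag. The only tool is the classical boundary description of positive real functions, whose short proof is included. The same method, with one loop shift, yields those authors' converse theorems for uncertainty that has no poles at the origin and has constrained static or instantaneous gains.

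## 1 Introduction

A converse theorem in robust control says that a sufficient condition for stability cannot be weakened when a whole class of plants has to be stabilised. Such theorems are known for small gain (Zhou, Doyle & Glover, 1996), passivity (Colgate & Hogan, 1988; Khong & van der Schaft, 2018) and integral quadratic constraints (Khong & Kao, 2021, 2022).

Negative imaginary (NI) systems model structures with colocated force inputs and position outputs. They were introduced by Lanzon and Petersen (2008). Poles on the imaginary axis were admitted by Xiong, Petersen and Lanzon (2010), and poles at the origin by Mabrok, Kallapur, Petersen and Lanzon (2014), where the condition $C(0)<0$ already appears. General stability criteria for a loop formed by an NI system and a strictly NI (SNI) system are due to Lanzon and Chen (2017). For systems without poles at the origin, stability results have also been proved by Lyapunov functions (Ghallab, Mabrok & Petersen, 2016) and by homotopy (Khong, Petersen & Rantzer, 2018).

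The converse theory is due to Khong, Zhao and Lanzon (2024), cited below as KZL. Its principal result, KZL Theorem 3, states that a stable $C$ stabilises all strictly proper NI plants exactly when $C$ is SNI and $C(0)<0$. It also states that the condition remains necessary when double poles at the origin are excluded. The proof in KZL is the only earlier one known to us. It obtains sufficiency from Theorem 24 and Lemma 20 of Lanzon and Chen (2017). For necessity it uses a converse passivity theorem, positive real interpolation, a canonical form under congruence, and four separate destabilising plants, two of which require a closed-loop residue computation.

This paper proves the same theorem without those ingredients. For sufficiency, we bound the closed loop just to the right of each point of the closed right half plane, so the poles of the plant need no separate treatment. For necessity, we prescribe the *inverse* of the plant at the offending frequency. A quadratic matrix polynomial does this whether or not $C$ is singular there. The mass in this polynomial is a free parameter, and increasing it makes the static gain of the plant arbitrarily small. The same plant therefore serves for the gain-constrained classes of KZL Theorems 5–9, which are proved here as well.

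Several of the underlying ideas are classical. Relations between NI and positive real functions such as Lemma 2 are well known (Lanzon & Petersen, 2008; Xiong et al., 2010; Ferrante, Lanzon & Ntogramatzidis, 2016; Liu & Xiong, 2016). Our stability estimate is a pointwise form of the passivity argument with a multiplier, and loop shifting is equally standard (Desoer & Vidyasagar, 1975). Testing a system against masses and springs follows Colgate and Hogan (1988), and Petersen (2015) interprets NI stability results in such mechanical terms. Tuning out the reactive part of an active network with a passive load is an old device of circuit theory; see Grivet-Talocia (2009) for destabilising passive terminations. The contribution here is the proof obtained by combining these ideas, in particular the plant of Lemma 3.

Section 2 fixes notation and relates NI systems to positive real functions. Section 3 proves two direct stability results, Section 4 proves the converse theorems, and Section 5 concludes. The main theorem is Theorem 3. Its proof uses only Section 2, Theorem 1 and Lemma 3.

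## 2 Notation and preliminaries

### 2.1 Basic notation

The open right half plane is $\mathbb C_+$ and its closure in $\mathbb C$ is $\overline{\mathbb C}_+$. We write $|x|$ for the Euclidean norm, $\bar\sigma(A)$ for the largest singular value, and
$$\operatorname{He}A=\tfrac12(A+A^*).$$
The notation $A>0$ ($A\ge0$) means that $A$ is Hermitian and positive definite (semidefinite). We shall use the fact that
$$\operatorname{He}A>0\quad\Longrightarrow\quad A\text{ is invertible and }\operatorname{He}(A^{-1})=A^{-1}(\operatorname{He}A)A^{-*}>0. \tag{1}$$

The set of proper real-rational $n\times n$ matrices is $\mathcal R^{n\times n}$. Its members without poles in $\overline{\mathbb C}_+$ are called stable, and they form $\mathcal{RH}_\infty^{n\times n}$. All plants and controllers below belong to $\mathcal R^{n\times n}$.

### 2.2 Feedback stability

The positive feedback loop $[P,C]$ is stable if $I-PC$ is invertible as a rational matrix and
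$$\begin{bmatrix}I\\ C\end{bmatrix}(I-PC)^{-1}\begin{bmatrix}I&P\end{bmatrix}\in\mathcal{RH}_\infty^{2n\times2n}.$$
Equivalently, $\begin{bmatrix}I&-C\\-P&I\end{bmatrix}$ has a stable inverse, so the notion is symmetric in $P$ and $C$.

Put $T=(I-PC)^{-1}P$. Since $(I-PC)^{-1}=I+TC$, *when $C$ is stable, the loop is stable if and only if $T$ is stable.* If moreover $P=Q^{-1}$ for a polynomial matrix $Q$, then $(Q-C)T=I$. In that case
$$Q(j\omega)-C(j\omega)\text{ is singular for some }\omega\in\mathbb R\quad\Longrightarrow\quad[Q^{-1},C]\text{ is not stable}. \tag{2}$$

### 2.3 Negative imaginary systems

We use the same NI and SNI classes as KZL, written in terms of $\operatorname{He}(jG)=\frac j2(G-G^*)$.

**Definition 1 (NI and SNI systems).** A system $G\in\mathcal R^{n\times n}$ is NI if:

- (i) it has no poles in $\mathbb C_+$;
- (ii) $\operatorname{He}(jG(j\omega))\ge0$ whenever $\omega>0$ and $j\omega$ is not a pole;
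- (iii) each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\ge0$;
- (iv) a pole at the origin has order at most two, and $\lim_{s\to0}s^2G(s)\ge0$.

It is SNI if it is stable and $\operatorname{He}(jG(j\omega))>0$ for all $\omega>0$. The class of NI systems without poles at the origin is denoted by $\mathcal N_0$.

**Definition 2 (Positive real functions).** A square real-rational matrix $F$, not necessarily proper or stable, is positive real if it has no poles in $\mathbb C_+$ and $\operatorname{He}F(s)\ge0$ there.

Lemma 1 is the textbook boundary test for positive realness (Anderson & Vongpanitlerd, 2006, Theorem 2.7.2). We recall its standard proof.

**Lemma 1.** *A positive real $F$ has the following properties:*

- *(a) it has no poles in $\mathbb C_+$;*
- *(b) $\operatorname{He}F(j\omega)\ge0$ whenever $\omega\in\mathbb R$ and $j\omega$ is not a pole;*
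- *(c) each pole in $j\mathbb R$ is simple and has a residue $R\ge0$.*

*Conversely, any $F\in\mathcal R^{n\times n}$ with these properties is positive real.*

**Proof.** Let $F$ be positive real. Then (a) holds by definition and (b) by continuity. Let $R(s-j\omega_0)^{-k}$, with $R\neq0$, be the leading term at a pole $j\omega_0$. Approaching the pole along rays in $\mathbb C_+$ gives $\operatorname{He}(e^{-jk\theta}R)\ge0$ for $|\theta|<\pi/2$, and hence for $|\theta|\le\pi/2$. The choices $k\theta=0,\pm\pi/2$ give $R=R^*\ge0$. If $k\ge2$, the choice $k\theta=\pi$ would force $R=0$. This proves (c).

Conversely, write $F=F_0+\sum_iR_i/(s-j\omega_i)$ with $F_0$ stable. Each term of the sum has a Hermitian part that is positive semidefinite on $\mathbb C_+$ and zero on the axis away from its pole. Thus $\operatorname{He}F_0\ge0$ on the axis. The minimum principle for the bounded harmonic functions $\operatorname{Re}(x^*F_0x)$ extends this inequality to $\mathbb C_+$. ∎

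Lemma 2 restates this test for NI systems.

**Lemma 2.** *Let $G\in\mathcal R^{n\times n}$.*

- *(a) If $sG(s)$ is positive real, then $G$ is NI.*
- *(b) If $G$ is NI, then $G(\infty)$ is symmetric and $s(G(s)-G(\infty))$ is positive real.*
- *(c) If $G\in\mathcal N_0$, then $G(0)$ is symmetric and $(G(0)-G(s))/s$ is positive real.*

**Proof.** Let $D$ be $0$, $G(\infty)$ or $G(0)$ in the respective cases. In the last two, a limit in Definition 1(ii) gives $j(D-D^T)\ge0$. This matrix has zero trace, so $D=D^T$.

Set $F_+=s(G-D)$ and $F_-=(D-G)/s$. In $\mathbb C\setminus\{0\}$ these have the same poles as $G$, with the same orders. For $\omega>0$, at regular points and simple poles respectively,
$$\operatorname{He}F_\pm(j\omega)=\omega^{\pm1}\operatorname{He}(jG(j\omega)),\qquad \operatorname{Res}_{j\omega}F_\pm=\omega^{\pm1}\operatorname{Res}_{j\omega}(jG).$$
Negative frequencies follow by conjugation. Hence conditions (i)–(iii) on $G$ are exactly the conditions of Lemma 1 on $F_\pm$ away from the origin. At the origin, (iv) is exactly Lemma 1(c) for $F_+$, while $F_-$ has no pole in case (c). Lemma 1(b) at $\omega=0$ follows by continuity. Since $F_+$ is proper in case (b) and $F_-$ is proper in case (c), Lemma 1 gives all three claims. ∎

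## 3 Direct negative imaginary results

The first result is the sufficiency half of the main theorem. The plant may have any imaginary-axis poles that Definition 1 allows, including double poles at the origin.

**Theorem 1.** *Let $P$ be strictly proper and NI, and let $C$ be SNI with $C(0)<0$. Then $[P,C]$ is stable.*

**Proof.** As $I-PC$ equals $I$ at infinity, $T$ exists and is proper. We show that no $s_0\in\overline{\mathbb C}_+$ is a pole of $T$.

On $\overline{\mathbb C}_+\setminus\{0\}$ define the continuous function
$$W(s)=-\operatorname{He}\big(\bar sC(s)\big)/|s|.$$
In $\mathbb C_+$, Lemma 2(c) gives $|s|W(s)\ge-\operatorname{Re}(s)\,C(0)>0$. For $\omega>0$ we have $W(j\omega)=\operatorname{He}(jC(j\omega))>0$, and $W(-j\omega)$ is its conjugate. Finally, $W(t)\to-C(0)>0$ as $t\downarrow0$. In every case, then, there is a $\delta>0$ such that $W(s_0+t)\ge\delta I$ for all small $t>0$.

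Let $s=s_0+t$, which is not a pole of $T$ for small $t>0$. Given $w\in\mathbb C^n$, put $y=T(s)w$ and $u=w+C(s)y$, so that $y=P(s)u$. By Lemma 2(b), $sP$ is positive real. Therefore
$$0\le\operatorname{Re}(s\,u^*y)=\operatorname{Re}(s\,w^*y)-|s|\,y^*W(s)y\le|s|\big(|w||y|-\delta|y|^2\big). \tag{3}$$
Thus $\bar\sigma(T(s_0+t))\le1/\delta$ for all small $t>0$. Since $T$ is rational, $s_0$ is not a pole. ∎

The second result is needed only for the gain-constrained classes of Theorems 5 and 6. It is a special case of KZL Theorem 2, and we prove it directly.

**Theorem 2.** *Let $P,C\in\mathcal N_0$, with at least one of them SNI. Suppose that $P(\infty)\ge0$ or $C(\infty)\ge0$, and that*
$$P(0)<\rho I,\qquad C(0)<\rho^{-1}I$$
*for some $\rho>0$. Then $[P,C]$ is stable.*

**Proof.** Neither replacing $(P,C)$ by $(P/\rho,\rho C)$ nor exchanging the two systems affects stability. We may therefore assume that $\rho=1$ and that $C$ is SNI.

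For $G\in\{P,C\}$, Lemma 2(c) gives
$$\operatorname{He}\frac{I-G(s)}{s}\ge\operatorname{Re}(1/s)\,(I-G(0))>0,\qquad s\in\mathbb C_+. \tag{4}$$
Taking $s$ real, multiplying by $s$ and letting $s\to\infty$ yields
$$I-G(\infty)\ge I-G(0)>0. \tag{5}$$
By (1), (4), (5) and Lemma 2(a), the systems
$$X=(I-P)^{-1},\qquad Y=(I-C)^{-1}$$
belong to $\mathcal N_0$. Applying (1) to $-j(I-C(j\omega))$ for $\omega>0$ shows that $Y$ is SNI.

Put $Z=X+Y-I$. Then $I-PC=X^{-1}ZY^{-1}$ and $XP=Z-Y$. It suffices to show that $Z$ has a stable inverse, because then
$$T=Y-YZ^{-1}Y.$$

Both $X(\infty)$ and $Y(\infty)$ are positive definite, and the hypothesis at infinity makes one of them at least $I$. Together with (5), this gives $Z(0)\ge Z(\infty)>0$. So $Z^{-1}$ exists, is proper and has no pole at the origin.

Lemma 2(b), applied to $X$, gives on $\mathbb C_+$
$$\operatorname{He}(sZ(s))\ge V(s):=\operatorname{Re}(s)Z(\infty)+\operatorname{He}\big(s(Y(s)-Y(\infty))\big).$$
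The function $V$ is continuous on $\overline{\mathbb C}_+$. It is positive definite in $\mathbb C_+$ by Lemma 2(b), and on $j\mathbb R\setminus\{0\}$ because $Y$ is SNI. For each $s_0\in\overline{\mathbb C}_+\setminus\{0\}$ there is thus a $\delta>0$ such that $\operatorname{He}(sZ(s))\ge\delta I$ at $s=s_0+t$ for all small $t>0$. At these points $\bar\sigma(Z(s)^{-1})\le|s|/\delta$, so $s_0$ is not a pole of $Z^{-1}$. ∎

## 4 Converse NI results

The converse results all rest on the following construction.

**Lemma 3.** *Let $C\in\mathcal{RH}_\infty^{n\times n}$ and $\gamma>0$. If $C$ is not SNI, there is a strictly proper $P\in\mathcal N_0$ with $0<P(0)<\gamma I$ such that $[P,C]$ is not stable. If $C$ is not NI, then $P$ can in addition be chosen SNI.*

**Proof.** For some $\omega_0>0$, the matrix $\operatorname{He}(jC(j\omega_0))$ has an eigenvalue $-d\le0$. If $C$ is not NI, we can take $d>0$. Write
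$$\operatorname{He}C(j\omega_0)=S+jJ,$$
with $S$ real symmetric and $J$ real skew-symmetric. Define
$$Q(s)=m(s^2+\omega_0^2)I+\frac{s}{\omega_0}(J+dI)+S,\qquad P=Q^{-1}, \tag{6}$$
where $m>0$ is so large that $Q(0)=m\omega_0^2I+S>\gamma^{-1}I$. Then $P$ is strictly proper and $0<P(0)<\gamma I$.

For $s\ne0$,
$$\operatorname{He}\frac{Q(s)}s=m\operatorname{Re}(s)I+\frac d{\omega_0}I+\operatorname{Re}(1/s)\,Q(0). \tag{7}$$
This is positive definite on $\mathbb C_+$. Hence $sP$ is positive real by (1), and $P$ is NI by Lemma 2(a). If $d>0$, then (7) is also positive definite on $j\mathbb R\setminus\{0\}$, and (1) shows that $P$ is SNI.

Every square matrix satisfies $A=\operatorname{He}A-j\operatorname{He}(jA)$. Consequently
$$Q(j\omega_0)-C(j\omega_0)=j\big(dI+\operatorname{He}(jC(j\omega_0))\big),$$
which is singular by the choice of $d$. By (2), the loop is not stable. ∎

Mechanically, (6) describes $n$ equal masses with springs, gyroscopic coupling and uniform damping. At the frequency $\omega_0$, its lossless part cancels the Hermitian part of $C$. In one mode, its damper dissipates exactly the power that $C$ supplies, so that mode oscillates without decay.

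### 4.1 Uncertainty with possible poles on the imaginary axis

#### 4.1.1 Uncertainty with possible poles at the origin

We can now prove the main theorem.

**Theorem 3** (KZL Theorem 3). *For $C\in\mathcal{RH}_\infty^{n\times n}$, the following are equivalent:*

- *(i) $[P,C]$ is stable for every strictly proper NI plant $P$;*
- *(ii) $[P,C]$ is stable for every strictly proper NI plant $P$ with at most a simple pole at the origin;*
- *(iii) $C$ is SNI and $C(0)<0$.*

**Proof.** Theorem 1 shows that (iii) implies (i), and (i) contains (ii).

Assume (ii). Then $C$ is SNI by Lemma 3, so $C(0)$ is symmetric by Lemma 2(c). For each $a\ge0$, the lag
$$P_a(s)=\frac1{s+a}I \tag{8}$$
is one of the plants in (ii). Applying (2) with $Q(s)=(s+a)I$ and $\omega=0$ shows that $aI-C(0)$ is nonsingular. Thus $C(0)$ has no eigenvalue in $[0,\infty)$, and (iii) follows. ∎

The non-existence result of KZL follows by their own argument, which we include for completeness.

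**Theorem 4** (KZL Theorem 4). *No $C\in\mathcal{RH}_\infty^{n\times n}$ makes $[P,C]$ stable for every NI plant $P$ with at most a simple pole at the origin.*

**Proof.** Such a $C$ would satisfy $C(0)<0$ by Theorem 3. The constant symmetric plant $P=C(0)^{-1}$ is NI. For this plant $I-PC$ vanishes at the origin, so it has no stable inverse. ∎

#### 4.1.2 Uncertainty without poles at the origin

One further plant, taken from KZL, detects the sign of the instantaneous gain. If $C(\infty)$ has an eigenvalue $\lambda<0$, let
$$P(s)=\frac{s}{\lambda(s+1)}I=\frac1\lambda I+\frac1{|\lambda|(s+1)}I. \tag{9}$$
This plant is SNI and has $P(0)=0$. The loop $[P,C]$ is not stable, because $I-P(\infty)C(\infty)$ is singular.

From now on, we say that $C$ *stabilises* a class if $[P,C]$ is stable for each $P$ in it. The next theorem treats subclasses of $\mathcal N_0$ whose static gain is bounded above.

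**Theorem 5** (KZL Theorems 5 and 6). *Let $C\in\mathcal{RH}_\infty^{n\times n}$ and $\gamma>0$.*

- *(a) $C$ stabilises $\{P\in\mathcal N_0:P(0)\le\gamma I\}$ if and only if $C$ is SNI, $C(\infty)\ge0$ and $C(0)<\gamma^{-1}I$. The same equivalence holds for the subclass with $0\le P(0)\le\gamma I$.*
- *(b) $C$ stabilises $\{P\in\mathcal N_0:P(\infty)\ge0,\ P(0)<\gamma I\}$ if and only if $C$ is SNI and $C(0)\le\gamma^{-1}I$.*

**Proof.** (Sufficiency) For each $P$, apply Theorem 2 with $\rho$ slightly above $\gamma$ in (a) and slightly below $\gamma$ in (b).

(Necessity) All the classes contain the plants of Lemma 3. Hence $C$ is SNI, and $C(0)$ and $C(\infty)$ are symmetric. The lag (8) belongs to the classes in (a) when $a\ge\gamma^{-1}$, and to the class in (b) when $a>\gamma^{-1}$. By (2), no such $a$ is an eigenvalue of $C(0)$, which gives the stated bounds. The classes in (a) also contain the plants (9), so $C(\infty)\ge0$ in that case. ∎

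### 4.2 Stable SNI uncertainty

When the plants are SNI, the last assertion of Lemma 3 applies.

**Theorem 6** (KZL Theorems 7–9). *Let $C\in\mathcal{RH}_\infty^{n\times n}$ and $\gamma>0$.*

- *(a) $C$ stabilises $\{P\text{ SNI}:P(\infty)\ge0\}$ if and only if $C$ is NI and $C(0)\le0$.*
- *(b) $C$ stabilises $\{P\text{ SNI}:P(\infty)\ge0,\ P(0)\le\gamma I\}$ if and only if $C$ is NI and $C(0)<\gamma^{-1}I$.*
- *(c) $C$ stabilises $\{P\text{ SNI}:P(0)\le\gamma I\}$ if and only if $C$ is NI, $C(\infty)\ge0$ and $C(0)<\gamma^{-1}I$. The same equivalence holds for the subclass with $0\le P(0)\le\gamma I$.*

**Proof.** (Sufficiency) For each $P$, apply Theorem 2. In (a), take any $\rho>0$ with $P(0)<\rho I$. In (b) and (c), take $\rho$ slightly above $\gamma$.

(Necessity) All the classes contain the SNI plants of Lemma 3. Hence $C$ is NI, and $C(0)$ and $C(\infty)$ are symmetric. The lag (8) belongs to the class in (a) when $a>0$, and to the classes in (b) and (c) when $a\ge\gamma^{-1}$. The bounds on $C(0)$ follow from (2). In (c), the plants (9) give $C(\infty)\ge0$. ∎

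**Remark.** Lemma 3 also repairs a step in the arXiv version of KZL. The necessity proofs of Theorems 6–9 there rely on plants
$$(\alpha s+\beta)\,p(s)\,(\beta-\alpha s)^T,$$
where $\alpha,\beta\in\mathbb R^n$ and $p$ is scalar with $\kappa=\lim_{s\to\infty}s^2p(s)>0$. Such a plant has rank one, so it is not SNI when $n\ge2$. Its value at infinity is $-\kappa\alpha\alpha^T$, which is positive semidefinite only if $\alpha=0$. It therefore need not lie in the required class. The plant (6) does, so the statements of those theorems stand unchanged.

## 5 Conclusions

The characterisation of the stable real-rational controllers that stabilise all strictly proper NI plants has been reduced to the inequality (3) and the two test plants (6) and (8). No NI stability criterion, converse passivity theorem or interpolation theorem is used. With one loop shift and the plant (9), the same method gives the gain-constrained converse theorems of KZL.

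The proofs also show that, for each uncertainty class treated here, a stable controller that fails on some plant already fails on an explicit plant of the class with McMillan degree at most $2n$.
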